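\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\title{Clustering a Denoised Sketch:\\ Near-Optimal Codebooks in One Epoch, in the Space of the Final Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustered embedding table needs only $\log_2 k$ bits per ID, but the clusters are normally found by first training a full table.
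We prove that this detour is unnecessary for models with two interacting categorical features, drawn independently with known frequencies.
For $n$ IDs per feature, with $n$ large compared to $k$, our algorithm reads $m$ samples once and uses only $\eps n$ bits beyond the pointers that it outputs.
For every target function, its squared error is at most $1+\eps$ times that of the best $k$-clustered model, plus $\tilde O(nk/m)$.
A polynomial-time version achieves a constant factor.
We show that the additive term is optimal for this memory, up to logarithms.
We also show that Sparse CCE, which was proposed for reaching the optimal codebook during training, does not reach it: on large vocabularies its table stays near zero for $n^{\Omega(k)}$ iterations.
\end{abstract}

\section{Introduction}

A recommendation model keeps one vector for each user and each item, and these tables account for most of its size.
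Once trained, they can be clustered, so that each ID keeps only a pointer to one of $k$ shared code words.
This does nothing for the memory needed during training.
Hashing does save that memory, but it decides at random which IDs share a vector.

\citet{tsang} asked whether one can have both: the quality of clustering after training, with the memory of the compressed model throughout.
Their method, Clustered Compositional Embeddings (CCE), alternates hashing, training and K-means, and it improves on hashing in experiments.
They describe it as converging to the optimal codebook.
The theorem they prove, however, is about a dense variant for linear least squares, which does no clustering and stores a full table.
Their question was therefore left open.

We answer it for two interacting features.
This problem is not convex, and we assume nothing about the function to be learned.
Our algorithm competes with every choice of pointers, code words and network on top.
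In particular it competes with every way of clustering the two tables after training, even one that is given the true embeddings.

\emph{Where is the difficulty?}
Two users are similar if they treat the same items alike, but in sparse data two users have almost no items in common.
A random projection of the observed ratings does not help, because it preserves the sampling noise, whose squared size is of order $n^2/m$.
The usual cure is to learn a rank-$k$ factorization, which brings the noise down to $nk/m$.
That factorization is exactly the full table we cannot store.
We show how to compute a random projection of the \emph{denoised} matrix without learning its factors.
Even this projection is larger than the final model, so we do not store it either.
We keep a short checksum and rebuild the projection from fresh samples whenever it is needed.

Our results are the following.
\begin{itemize}
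\item A one-epoch algorithm whose peak memory is $1+\eps$ times the size of the compressed model, and whose error is $(1+\eps)\OPT+\tilde O(nk/m)$ (Theorem~\ref{thm:main}).
The earlier estimators with this rate that we know of store either the data or rank-$k$ factors.
\item A lower bound showing that no learner with this memory has a better additive term, up to logarithms, whatever its running time (Theorem~\ref{thm:lower}).
\item A proof that Sparse CCE stalls on every bounded, non-degenerate input with a large enough vocabulary, even when it is trained directly on the true embeddings (Theorem~\ref{thm:stall}).
\end{itemize}

\section{Background and Related Work}

\subsection{Clustered Tables as Block Matrices}

There are $n$ users and $n$ items.
A sample $(i,j,y)$ consists of a user $i\sim p$, an independent item $j\sim q$, and a label $y\in[-1,1]$.
The matrix $F_{ij}=\E[y\mid i,j]$ is unknown and arbitrary.
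The frequencies $p_i,q_j\ge 1/m$ are known and read-only; for example they may be uniform, or a power law in the ID.
A \emph{word} is $O(\log m)$ bits, and each input number fits in a word.
The excess squared loss of a predictor $\hat F$ is
\[
\err(\hat F)=\sum_{i,j}p_iq_j(F_{ij}-\hat F_{ij})^2 .
\]
We call $\hat F$ \emph{$k$-clustered} if $\hat F_{ij}=W[a(i),b(j)]$ for pointers $a,b:[n]\to[k]$ and some $W\in\R^{k\times k}$.
Any network applied to two tables with $k$ code words each has this form.
Conversely, every $W$ is a matrix of dot products of code words.
Let $\OPT$ be the least error of a $k$-clustered predictor.
Its pointers take $2n\lceil\log_2k\rceil$ bits.

It is convenient to work with $A_{ij}=\sqrt{p_iq_j}\,F_{ij}$, since the error then becomes a squared Frobenius distance.
For a partition $a$ of the users, let $P_a$ be the orthogonal projection onto the span of the restrictions of $\sqrt p$ to the clusters.
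For a matrix $Z$ with $n$ rows, put
\[
\cost_Z(a)=\norm{(I-P_a)Z}_F^2 .
\]
This is the K-means cost of $a$ on the points $Z_i/\sqrt{p_i}$ with weights $p_i$, which we call \emph{the points of $Z$}.
Partitions of the items are treated in the same way, using $q$.

\subsection{Earlier Methods}

\textbf{Hashed tables} \citep{weinberger,shi} fix the sharing pattern before seeing any data.
CCE \citep{tsang} and Learning to Collide \citep{ghaem} learn it.
The latter clusters a narrow embedding table, and in this respect is the closer relative of our method.

\textbf{Block model estimation} is well understood when memory is free.
Exhaustive least squares attains an error of order $(n\log k+k^2)/m$ \citep{gao}.
Singular value thresholding runs in polynomial time and attains $nk/m$ \citep{chatterjee,xu}.
\citet{luo} give low-degree evidence that efficient algorithms cannot do substantially better when $k\le\sqrt n$.
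These estimators store the data.
Clustering rows and columns separately gives a constant-factor approximation to the best block matrix \citep{anagnostopoulos}.

\textbf{Streaming methods} for matrix completion keep rank-$k$ factors \citep{yun15}.
Less memory suffices in planted models where all the observations of an ID arrive together \citep{yun14,neumann}.
Turnstile K-means \citep{dexter} allows any order, but its error is relative to the cost of the observed matrix, which here is mostly noise.

\textbf{Spectral filters} applied to a few random vectors are the basis of Compressive Spectral Clustering \citep{tremblay}.
\citet{frostig} build such filters from ridge regression, and \citet{jin} solve the resulting systems through an asymmetric lifting.
These methods revisit a stored matrix.
We combine their ideas with iterate averaging \citep{polyak} to get a filter that sees each sample once.

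\textbf{Recomputing instead of storing.}
Rounding to a randomly shifted grid, so that a randomized computation can be repeated, goes back to \citet{saks}.
Recovering a string from a noisy copy and a syndrome is the secure sketch of \citet{dodis}.
We use both, together with an energy increment argument in the style of \citet{frieze}.

\textbf{Memory lower bounds} for natural learning problems appear in \citet{brown}, \citet{dudeja} and \citet{garg}.
Ours adapts the hide-and-seek and distributed data processing arguments of \citet{shamir} and \citet{bgmnw}.

\section{Learning the Codebook in One Epoch}\label{sec:alg}

Let $d=\min\{k,\max\{1,\rank F\}\}$.
The algorithm does not need to know $d$.
Appendix~\ref{app:main} proves our main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C$ such that the following holds whenever $k\ge2$ and $m\ge n\ge(k\log m)^C$.
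There is an algorithm that reads $m$ independent samples once, uses at most
\[
2n\lceil\log_2k\rceil+\eps n
\]
bits of memory at all times, and outputs a $k$-clustered $\hat F$ such that, for every $F$, with probability at least $1-\eps$,
\[
\err(\hat F)\le(1+\eps)\,\OPT+\frac{nd}{m}\log^Cm .
\]
It runs in polynomial time, except for exhaustive searches on inputs of size $(k\log m)^C$.
A fully polynomial-time variant has the same guarantees with an absolute constant in place of the factor $1+\eps$.
\end{theorem}

Estimating an \emph{uncompressed} model of rank $d$ already costs an error of order $nd/m$ in the worst case, with unlimited memory \citep{klt}.
Up to logarithms, the additive term is thus the error one would pay for training the full table.

\paragraph{The filter.}
Split the users into $L$ groups of size at most $n_0=\lceil n/L\rceil$, and the items likewise.
The number $L$ is polylogarithmic; all parameters are listed in Section~\ref{sec:impl}.
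For a user group $U$ and an item group $V$, turn a sample into a matrix on $\R^U\times\R^V$:
\begin{equation}\label{eq:X}
X=\frac{y}{\sqrt{p_iq_j}}\,(e_ie_j^T-e_je_i^T)\ \text{ if }(i,j)\in U\times V,
\qquad X=0\ \text{ otherwise.}
\end{equation}
Its mean is the skew-symmetric matrix
$\bar A=\left[\begin{smallmatrix}0&A_{UV}\\-A_{UV}^T&0\end{smallmatrix}\right]$.
Each outer iteration of Algorithm~\ref{alg:filter} approximately multiplies $x$ by $\Phi=\bar A(\tau I+\bar A)^{-1}$.
This keeps the directions with singular value well above $\tau$ and shrinks those well below.
The noise in a product $Xx$ is proportional to $\norm x$.
After filtering, $x$ is short but $\bar Ax$ has changed little, so the last product can be estimated from few samples.

\begin{algorithm}[h]
\caption{\textsc{Filter}$(U,V,g)$, for $g\in\{-1,1\}^n$}\label{alg:filter}
\begin{algorithmic}[1]
\State $x\gets(0,g_V)\in\R^U\times\R^V$
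\For{$J$ stages}
  \State $u\gets x$
  \For{each of the next $N$ samples, with matrix $X$}
    \State $x\gets x-\eta\tau u$
    \State $u\gets u-\eta(\tau u+Xu)$
  \EndFor
\EndFor
\State \Return the $U$-coordinates of the average of $Xx$ over the next $N$ samples
\end{algorithmic}
\end{algorithm}

Let $G\in\{-1,1\}^{n\times r}$ have unbiased, $O(\log n)$-wise independent entries.
A \emph{reading} of $U$ is the $|U|\times r$ matrix with one column $r^{-1/2}\sum_V\textsc{Filter}(U,V,g)$ for each column $g$ of $G$.
The $r$ columns are computed from the same samples.
Different readings use different samples.

\paragraph{Keeping the sketch without storing it.}
To \emph{enroll} $U$, take one reference reading and $R$ further readings.
Let $\rho_U$ be the largest Frobenius distance from one of them to the reference.
Round the reference entrywise to a grid of spacing $h_U=R^2\rho_U/\sqrt{n_0r}$ with a uniformly random offset, and call the result $Z_U$.
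Keep only the spacing, the offset, and the syndrome of the vector of grid indices in a Reed--Solomon code that corrects $\lfloor n_0r/R\rfloor$ errors.

To \emph{replay} $U$, take a new reading, round it to the same grid, and correct it using the syndrome.
With high probability this returns $Z_U$ exactly.
We can therefore scan the fixed matrix $Z\in\R^{n\times r}$ with blocks $Z_U$ many times, one group at a time.

\begin{algorithm}[h]
\caption{Clustering the denoised sketch}\label{alg:main}
\begin{algorithmic}[1]
\State Enroll every user group.
\State Replay the groups and build a coreset of the points of $Z$. Let $Q_K$ be its optimal $K$-means cost.
\State Choose $K\in\{k,k^3,\dots,k^{2s-1}\}$, where $s=\lceil\eps^{-2}\rceil$, to minimize $Q_K-Q_{Kk^2}$.\label{line:K}
\State Store $K$ optimal centers of the coreset. Let $\alpha(i)$ be the center nearest to the $i$th point of $Z$.
\State Repeat lines 1--4 with users and items exchanged. This defines a partition $\beta$ of the items.
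\For{every pair of groups $U,V$}
  \State Replay $U$ and $V$, and compute $\alpha$ on $U$ and $\beta$ on $V$.
  \State For each of the next $N$ samples, if it lies in $U\times V$, add $y/N$ to a counter $c[\alpha(i),\beta(j)]$.
\EndFor
\State Divide each counter by the product of the total frequencies of its two clusters.\label{line:fine}
\State Find the best way to merge the rows, and the columns, of this weighted table into $k$ clusters.\label{line:merge}
\State Replay all groups and write down the merged pointers.
\end{algorithmic}
\end{algorithm}

The fine partitions $\alpha$ and $\beta$ in Algorithm~\ref{alg:main} are never held in memory in full.
Line~\ref{line:K} chooses them so that no $k$-clustered model can exploit what they discard.
This is what brings the approximation factor down to $1+\eps$.
The polynomial-time variant takes $K=k$, uses a constant-factor K-means algorithm \citep{kanungo} on the coreset, and skips line~\ref{line:merge}.

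\paragraph{The rate is optimal.}
Appendix~\ref{app:lower} proves a lower bound for learners that keep $S$ bits between samples.
They may use unlimited computation and randomness, and their output need not be clustered.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $2\le k\le n$ and $cm\ge nk\log m$, and let $p$ and $q$ be uniform.
For every learner that makes $t$ passes over $m$ samples with $S$ bits of memory, there is a $k$-clustered $F$, with labels $\pm1$, on which
\[
\err(\hat F)\ge c\min\Big\{\frac{n}{tS}\cdot\frac{nk}{m},\ \frac1{k\log^2m}\Big\}
\]
with probability at least $c$.
\end{theorem}

For one epoch, $S=O(n\log k)$ and $m\ge nk^2\log^2m$, the bound is $\Omega(nk/(m\log k))$ although $\OPT=0$.
This matches Theorem~\ref{thm:main} up to logarithms.

\paragraph{Sparse CCE stalls.}
Consider Sparse CCE \citep[Algorithm 2]{tsang} in its easiest case.
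The design matrix is the identity, so the method fits the true table $Y$ directly.
It starts from $T=0$.
Each iteration computes the assignment matrix $H\in\{0,1\}^{n\times k}$ of a K-means clustering of $T$, and draws a fresh Count Sketch $C\in\{-1,0,1\}^{n\times k}$.
It then replaces $T$ by the projection of $Y$ onto the column space of $[H\mid C]$.
We take K-means to be exact, with equal rows kept together, and the hash functions to be fully random.

\begin{theorem}\label{thm:stall}
Let $n$ be large, $\theta=n^{1/1000}$ and $2\le k\le\theta$.
Let $Y$ have $n$ rows and at most $\theta$ columns.
Suppose its rows have norm at most $1$ and sum to zero, and that $\norm Y_F^2\ge n/\theta$.
With probability at least $1-2/\theta$, every row of $T$ has norm at most $2n^{-1/4}$ throughout the first $n^{k/2000}$ iterations.
\end{theorem}

For example, if half the rows of $Y$ are $+1$ and half are $-1$, two code words give zero loss.
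Sparse CCE nevertheless stays at loss $(1-o(1))\norm Y_F^2$.
For large $k$ this lasts far longer than the roughly $n/k$ iterations that the dense variant needs.
The proof is in Appendix~\ref{app:stall}.
It does not affect the theorem of Tsang and Ahle about the dense variant, and their experiments lie outside its parameter range.

\section{Implementation Details}\label{sec:impl}

We assume $\eps$ is small, and prove Theorem~\ref{thm:main} with $O(\eps)$ in place of $\eps$.
The parameters are
\begin{gather*}
r=\Theta(\eps^{-4}\log n),\qquad L=\lceil r\log m/\eps\rceil,\qquad J=\lceil\log_22n\rceil,\qquad R=\lceil L^2/\eps\rceil,\\
\delta=\frac{\eps^5}{R^5JL},\qquad \tau^2=\frac nm\log^{C_1}m,\qquad \eta=\frac{\delta\tau}{n_0},\qquad N=\Theta\Big(\frac{\log m}{\eta\tau}\Big).
\end{gather*}
The constants in $\Theta(\cdot)$ are large and absolute, and $C_1$ depends on $\eps$.
If $\tau>1$ we output zero, whose error is at most $1$ and so meets the bound.
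Write $K_{\max}=k^{2s+1}$.
By the assumption on $n$ we have $K_{\max}^2\le n$.

We use two published results.
\begin{itemize}
\item \emph{Random projection} \citep[Theorem 2.2]{clarkson}.
For any $n$ fixed points, multiplication by $G/\sqrt r$ preserves all pairwise squared distances within $1\pm\eps^2$, with probability at least $1-1/n$.
\item \emph{Streaming coresets} \citep{feldman}.
In one pass over $n$ weighted points in $\R^r$, with polynomial time and $\poly(K_{\max},r,\log m,1/\eps)$ words, one can compute a weighted set with the following property, with probability $1-\eps$.
For every set of at most $K_{\max}$ centers, its cost is within $1\pm\eps^2$ of the cost of the input.
\end{itemize}

\textbf{Samples.}
The algorithm takes $O(LR+L^2)$ readings, each of which uses $L(J+1)N$ samples.
The counters use $L^2N$ more.
The total is $n\tau^{-2}\poly(\log m/\eps)$, which is at most $m$ if $C_1$ is large enough.

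\textbf{Memory.}
Only $O(1)$ readings are held at any time.
These, the vectors of the filter and the syndrome decoder take $O(n_0r)$ words.
All the syndromes together take $O(Ln_0r/R)=O(n_0r)$ words.
By the choice of $L$ this is $O(\eps n)$ bits.
The seed of $G$, the grids, coresets, centers and counters, and the exhaustive searches take $\poly(K_{\max},\log m,1/\eps)\le\eps n$ bits.
The rest is the output pointers.
Lemma~\ref{lem:filter} shows that one word per number is enough precision.

\section{Conclusion}

For two independently drawn features, a full embedding table is not needed at any point of training.
One epoch and the space of the final pointers suffice to approach the best clustered model, at a rate that is optimal for that space.
Hashing the IDs and reclustering does not achieve this.
What works is to sketch each ID's predictions after removing the noise.

Our result is theoretical: the logarithmic factors are large, and we ran no experiments.
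It is also limited to squared loss, two features with known and independent frequencies, and one codebook per feature.
The most useful next step would be to let the items shown depend on the user in an unknown way.

\begin{thebibliography}{99}\small
\bibitem[Anagnostopoulos et~al.(2012)]{anagnostopoulos} A.~Anagnostopoulos, A.~Dasgupta and R.~Kumar. A constant-factor approximation algorithm for co-clustering. \emph{Theory of Computing}, 2012.
\bibitem[Braverman et~al.(2014)]{brry} M.~Braverman, A.~Rao, R.~Raz and A.~Yehudayoff. Pseudorandom generators for regular branching programs. \emph{SIAM J. Comput.}, 2014.
\bibitem[Braverman et~al.(2016)]{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Brown et~al.(2022)]{brown} G.~Brown, M.~Bun and A.~Smith. Strong memory lower bounds for learning natural models. \emph{COLT}, 2022.
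\bibitem[Chatterjee(2015)]{chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem[Clarkson and Woodruff(2009)]{clarkson} K.~Clarkson and D.~Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.
\bibitem[Dexter et~al.(2023)]{dexter} G.~Dexter, P.~Drineas, D.~Woodruff and T.~Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. arXiv:2310.19068.
\bibitem[Dodis et~al.(2008)]{dodis} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy extractors. \emph{SIAM J. Comput.}, 2008.
\bibitem[Dudeja and Hsu(2022)]{dudeja} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
\bibitem[Feldman et~al.(2020)]{feldman} D.~Feldman, M.~Schmidt and C.~Sohler. Turning big data into tiny data. \emph{SIAM J. Comput.}, 2020.
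\bibitem[Frieze and Kannan(1999)]{frieze} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem[Frostig et~al.(2016)]{frostig} R.~Frostig, C.~Musco, C.~Musco and A.~Sidford. Principal component projection without principal component analysis. \emph{ICML}, 2016.
\bibitem[Gao et~al.(2016)]{gao} C.~Gao, Y.~Lu, Z.~Ma and H.~Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{JMLR}, 2016.
\bibitem[Garg et~al.(2026)]{garg} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem[Ghaemmaghami et~al.(2022)]{ghaem} B.~Ghaemmaghami et~al. Learning to collide: Recommendation system model compression with learned hash functions. Preprint, 2022.
\bibitem[Jin and Sidford(2019)]{jin} Y.~Jin and A.~Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. \emph{NeurIPS}, 2019.
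\bibitem[Kanungo et~al.(2004)]{kanungo} T.~Kanungo, D.~Mount, N.~Netanyahu, C.~Piatko, R.~Silverman and A.~Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 2004.
\bibitem[Koltchinskii et~al.(2011)]{klt} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 2011.
\bibitem[Luo and Gao(2023)]{luo} Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.
\bibitem[Neumann and Miettinen(2020)]{neumann} S.~Neumann and P.~Miettinen. Biclustering and Boolean matrix factorization in data streams. arXiv:2012.03138.
\bibitem[Polyak and Juditsky(1992)]{polyak} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem[Saks and Zhou(1999)]{saks} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. Syst. Sci.}, 1999.
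\bibitem[Shamir(2014)]{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014.
\bibitem[Shi et~al.(2020)]{shi} H.-J.~M. Shi, D.~Mudigere, M.~Naumov and J.~Yang. Compositional embeddings using complementary partitions for memory-efficient recommendation systems. \emph{KDD}, 2020.
\bibitem[Tremblay et~al.(2016)]{tremblay} N.~Tremblay, G.~Puy, R.~Gribonval and P.~Vandergheynst. Compressive spectral clustering. \emph{ICML}, 2016.
\bibitem[Tsang and Ahle(2023)]{tsang} H.~L.-H. Tsang and T.~D. Ahle. Clustering the sketch: Dynamic compression for embedding tables. \emph{NeurIPS}, 2023. arXiv:2210.05974.
\bibitem[Weinberger et~al.(2009)]{weinberger} K.~Weinberger, A.~Dasgupta, J.~Langford, A.~Smola and J.~Attenberg. Feature hashing for large scale multitask learning. \emph{ICML}, 2009.
\bibitem[Xu(2018)]{xu} J.~Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
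\bibitem[Yun et~al.(2014)]{yun14} S.-Y. Yun, M.~Lelarge and A.~Proutiere. Streaming, memory limited algorithms for community detection. arXiv:1411.1279.
\bibitem[Yun et~al.(2015)]{yun15} S.-Y. Yun, M.~Lelarge and A.~Proutiere. Streaming, memory limited matrix completion with noise. arXiv:1504.03156.
\end{thebibliography}

\appendix

\section{Proof of the main theorem}\label{app:main}

Section~\ref{sec:impl} bounded the samples and the memory, so it remains to bound the error.
Put
\[
\kappa=dL^2J^2\tau^2,\qquad \Lambda=\OPT+\kappa .
\]
Then $\kappa$ is $nd/m$ times a power of $\log m$.
Constants in $O(\cdot)$ are absolute.
We first derive the theorem from the following lemma, which is proved in Section~\ref{app:lemmas}.
The same lemma holds for the items, with $A^T$ in place of $A$.

\begin{lemma}\label{lem:sketch}
There is a matrix $B\in\R^{n\times n}$, depending only on $A$, the groups and the parameters, such that:
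\begin{enumerate}
\item[(a)] $\norm{B-A}_F^2\le8\Lambda$, and $\norm{\Pi(B-A)}_F^2\le2\kappa$ for every $\Pi$ of rank at most $2k$ and operator norm at most $1$.
\item[(b)] With probability $1-O(\eps)$, all replays are correct and $\norm{Z-BG/\sqrt r}_F^2\le\eps^4\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze the run in which every replay returns the enrolled matrix.
It agrees with the real run with probability $1-O(\eps)$.
Assume the bound in (b), and that the random projections and coresets succeed.

\paragraph{Costs in the sketch.}
The cost of a partition is a nonnegative combination of pairwise squared distances.
So the random projection guarantee and (b) give, for all partitions $a$ at once,
\[
\big|\sqrt{\cost_Z(a)}-\sqrt{\cost_B(a)}\big|\le\eps^2\sqrt{\cost_B(a)}+\eps^2\sqrt\Lambda .
\]
In particular,
\begin{equation}\label{eq:transfer}
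\text{if either of $\cost_Z(a)$, $\cost_B(a)$ is $O(\Lambda)$, then they differ by $O(\eps^2\Lambda)$.}
\end{equation}
Let $M^*$ be an optimal $k$-clustered predictor, scaled like $A$, and let $a^*$ be its user partition.
Then $\cost_A(a^*)\le\norm{A-M^*}_F^2=\OPT$.
By (a), $\cost_B(a^*)=O(\Lambda)$, and hence $Q_k=O(\Lambda)$.

\paragraph{The fine partition cannot be improved.}
The $s$ differences in line~\ref{line:K} sum to at most $Q_k$.
So $Q_K-Q_{Kk^2}=O(\eps^2\Lambda)$ for the chosen $K$.
By the coreset property, $\cost_Z(\alpha)\le Q_K+O(\eps^2\Lambda)=O(\Lambda)$.
Every refinement $\alpha'$ of $\alpha$ with at most $Kk^2$ parts has
\[
Q_{Kk^2}-O(\eps^2\Lambda)\le\cost_Z(\alpha')\le\cost_Z(\alpha).
\]
By Pythagoras and \eqref{eq:transfer},
\begin{equation}\label{eq:refine}
\norm{(P_{\alpha'}-P_\alpha)B}_F^2=\cost_B(\alpha)-\cost_B(\alpha')=O(\eps^2\Lambda).
\end{equation}

Let $a$ be any partition into $k$ parts, and let $P$ be the orthogonal projection onto the sum of the ranges of $P_a$ and $P_{a^*}$.
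Take $\alpha'$ to be the common refinement of $\alpha$, $a$ and $a^*$.
Then $P=PP_{\alpha'}$, so $P(I-P_\alpha)=P(P_{\alpha'}-P_\alpha)$.
Although $\alpha'$ has many parts, $P$ has rank at most $2k$.
We may therefore apply (a) with $\Pi=P(I-P_\alpha)$.
Together with \eqref{eq:refine} this gives
\begin{equation}\label{eq:regular}
\norm{P(I-P_\alpha)A}_F\le\gamma,\qquad\text{where }\gamma=O(\eps\sqrt\Lambda+\sqrt\kappa).
\end{equation}
Likewise $\norm{A(I-P_\beta)P'}_F\le\gamma$ for the corresponding projections $P'$ on the items.

\paragraph{The fine table.}
Let $\hat A$ be the predictor given by the table in line~\ref{line:fine}, scaled like $A$.
Consider two clusters with total frequencies $\bar p$ and $\bar q$.
Given $\alpha$ and $\beta$, their counter is an unbiased estimate of the sum of $p_iq_jF_{ij}$ over the two clusters.
Its variance is at most $\bar p\bar q/N$.
Hence
\[
\E\norm{\hat A-P_\alpha AP_\beta}_F^2\le K_{\max}^2/N\le n\eta\tau\le L\delta\tau^2\le\delta\kappa .
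\]
With probability at least $1-\delta$, this squared distance is at most $\kappa$.

\paragraph{Merging.}
Let $M$ be the output, scaled like $A$.
It is a closest $k$-clustered matrix to $\hat A$.
Indeed, in any closest matrix, all users of a fine cluster face the same choice of pointer, so they can be given the same one.
The same is then true of the items, and line~\ref{line:merge} searches over all such solutions.
Writing $D=M^*-M$, we get
\[
\norm{A-M}_F^2-\norm{A-M^*}_F^2
=\norm{\hat A-M}_F^2-\norm{\hat A-M^*}_F^2+2\ip{A-\hat A}{D}
\le2\ip{A-\hat A}{D}.
\]
We have $D=PDP'$, where $P$ and $P'$ come from the partitions of $M$ and $M^*$.
Split
\[
A-\hat A=(I-P_\alpha)A+P_\alpha A(I-P_\beta)+(P_\alpha AP_\beta-\hat A).
\]
By \eqref{eq:regular} and its version for items, $\ip{A-\hat A}{D}\le(2\gamma+\sqrt\kappa)\norm D_F$.
Since $\norm D_F\le\norm{A-M}_F+\norm{A-M^*}_F$, we conclude that
\[
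\norm{A-M}_F\le\sqrt{\OPT}+4\gamma+2\sqrt\kappa .
\]
Squaring gives $\err(\hat F)\le(1+O(\eps))\OPT+O(\kappa/\eps)$.

\paragraph{The polynomial-time variant.}
Here $\cost_Z(\alpha)=O(Q_k)=O(\Lambda)$.
By \eqref{eq:transfer} and (a), $\cost_A(\alpha)=O(\Lambda)$, and the same holds for $\beta$.
The output is $\hat A$, and the three-term split above gives $\norm{A-\hat A}_F^2=O(\Lambda)$.
\end{proof}

\subsection{Technical lemmas}\label{app:lemmas}

Write $\tail(A)$ for the squared Frobenius distance from a matrix $A$ to the matrices of rank at most $d$.
Restricting a best approximation of $A$ to the blocks shows that
\begin{equation}\label{eq:tail}
\sum_{U,V}\tail(A_{UV})\le\tail(A)\le\OPT .
\end{equation}
If $d<k$ then $\tail(A)=0$.

\begin{lemma}\label{lem:filter}
Let $g$ be a column of $G$ and let $x_0=(0,g_V)$.
Let $z$ be the average in the last line of Algorithm~\ref{alg:filter}, before its restriction to $U$.
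Then
\[
\E\norm{z-\bar A\Phi^Jx_0}^2=O(\delta J)\,\big(d\tau^2+\tail(A_{UV})\big).
\]
This remains true if all operations are rounded to a suitable precision $m^{-O(1)}$.
\end{lemma}

\begin{proof}
For fixed real vectors $u$ and $v$, the definition \eqref{eq:X} gives $\ip u{Xu}=0$ and
\begin{align}
\E\norm{Xu}^2&\le\sum_{i\in U,j\in V}(u_i^2+u_j^2)\le n_0\norm u^2,\label{eq:total}\\
\E\ip v{Xu}^2&\le\sum_{i\in U,j\in V}(v_iu_j-v_ju_i)^2\le\norm u^2\norm v^2 .\label{eq:white}
\end{align}
The last step is Lagrange's identity.
So the noise is large in total, but small in each direction.

\paragraph{One stage.}
Suppose for now that arithmetic is exact and that each stage uses infinitely many samples $X_0,X_1,\dots$.
Let $x$ be the input of a stage, and let $u_0=x,u_1,\dots$ be the values of $u$.
Since $\eta^2n_0=\delta\eta\tau$ and $\eta\tau+\delta\le1$,
\begin{equation}\label{eq:contract}
\E[\norm{u_{t+1}}^2\mid u_t]\le\big((1-\eta\tau)^2+\eta^2n_0\big)\norm{u_t}^2\le(1-\eta\tau)\norm{u_t}^2 .
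\end{equation}
Thus $\sum_tu_t$ converges in $L^2$.
Summing the updates of $u$ gives
\[
x=\eta(\tau I+\bar A)\sum_tu_t+\nu,\qquad\text{where }\nu=\eta\sum_t(X_t-\bar A)u_t .
\]
The output of the stage is therefore
\begin{equation}\label{eq:stage}
x-\eta\tau\sum_tu_t=\Phi x+(I-\Phi)\nu .
\end{equation}
The terms of $\nu$ are martingale differences.
By \eqref{eq:white} and \eqref{eq:contract},
\begin{equation}\label{eq:nu}
\E[\nu\mid x]=0,\qquad \E[\nu\nu^T\mid x]\preceq\frac{\eta^2\norm x^2}{\eta\tau}I=\frac{\delta\norm x^2}{n_0}I .
\end{equation}

\paragraph{All stages.}
The matrix $\bar A$ has an orthonormal basis of at most $2n_0$ complex eigenvectors $v_l$, with eigenvalues $\mathrm i\lambda_l$ for real $\lambda_l$.
The nonzero $|\lambda_l|$ are the nonzero singular values of $A_{UV}$, each appearing twice.
Put $w_l=\lambda_l^2/(\lambda_l^2+\tau^2)$ and $w=\sum_lw_l$.
On $v_l$, the eigenvalues of $\Phi$ and $I-\Phi$ have squared moduli $w_l$ and $1-w_l$.
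Also
\begin{equation}\label{eq:w}
\tau^2w\le\sum_l\min\{\lambda_l^2,\tau^2\}\le2d\tau^2+2\tail(A_{UV}).
\end{equation}

Let $x_h$ be the vector after $h$ stages, and put $a_{l,h}=\E|\ip{v_l}{x_h}|^2$.
Pairwise independence of the entries of $g$ gives $a_{l,0}\le1$.
By \eqref{eq:stage} and \eqref{eq:nu},
\[
a_{l,h+1}\le w_la_{l,h}+(1-w_l)\,\frac{\delta}{n_0}\E\norm{x_h}^2 .
\]
As $\delta\le1/4$, induction gives $a_{l,h}\le1$ and $\E\norm{x_h}^2\le2n_0$ for all $h$.
Summing over $l$ then gives $\E\norm{x_{h+1}}^2\le w+\frac12\E\norm{x_h}^2$.
By the choice of $J$,
\[
\E\norm{x_J}^2\le2w+1 .
\]
By \eqref{eq:total} and $N\ge n_0/(\delta\tau^2)$, the final average satisfies
\[
\E\norm{z-\bar Ax_J}^2\le\delta\tau^2(2w+1).
\]

Next, put $b_{l,h}=\E|\ip{v_l}{x_h-\Phi^hx_0}|^2$.
The same two equations give $b_{l,h+1}\le b_{l,h}+2\delta(1-w_l)$, and $b_{l,0}=0$.
Since $\lambda_l^2(1-w_l)=\tau^2w_l$,
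\[
\E\norm{\bar A(x_J-\Phi^Jx_0)}^2=\sum_l\lambda_l^2b_{l,J}\le2\delta J\tau^2w .
\]
Combining the last two displays with \eqref{eq:w} proves the bound for the idealized filter.

\paragraph{Truncation and rounding.}
By \eqref{eq:contract}, the $L^2$ norm of $u_t$ is at most $(1-\eta\tau/2)^t\norm x$.
So stopping a stage after $N$ samples changes its output by at most $2e^{-\eta\tau N/2}\norm x$ in $L^2$.
The factor in front of $\norm x$ is an arbitrarily small inverse power of $m$.

Each stage, truncated or not, is a random linear map independent of its input.
It multiplies $L^2$ norms by at most $3$.
The remainder of a stage has the same bounded effect on a rounding error made inside it.
The final average multiplies $L^2$ norms by at most $\sqrt{n_0}$.
Each truncation or rounding error is therefore amplified by at most $3^J\sqrt{n_0}=m^{O(1)}$, and there are $m^{O(1)}$ of them.
Their total effect can be made smaller than $\delta\tau^2$.
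\end{proof}

All the numbers in the filter have $L^2$ norm $m^{O(1)}$.
By Markov's inequality, with probability $1-1/m$ none of them ever overflows a word.
The grid indices are then integers of size $m^{O(1)}$, so a field of that size suffices for the Reed--Solomon code.

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let the block $B_{UV}$ be the upper right block of $\bar A\Phi^J$.

(a) The singular values of $\bar A(\Phi^J-I)$ are at most
\[
|\lambda_l|\min\{2,J\sqrt{1-w_l}\}\le\min\{2|\lambda_l|,J\tau\}.
\]
So $B_{UV}-A_{UV}$ has operator norm at most $J\tau$, and squared Frobenius norm at most $2dJ^2\tau^2+8\tail(A_{UV})$.
With \eqref{eq:tail}, this gives
\[
\norm{B-A}_{\mathrm{op}}\le LJ\tau,\qquad\norm{B-A}_F^2\le2\kappa+8\tail(A)\le8\Lambda .
\]
The claim about $\Pi$ follows from the first inequality if $d=k$, and from the second if $d<k$.

(b) Let $Z^\circ=BG/\sqrt r$, and let $\hat Z_U$ denote a reading of $U$.
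Apply Lemma~\ref{lem:filter}, Cauchy--Schwarz over the $L$ item groups, and \eqref{eq:tail}:
\[
\sum_U\E\norm{\hat Z_U-Z^\circ_U}_F^2=O(\delta JL)(L^2d\tau^2+\OPT)=O(\delta JL\Lambda).
\]
Bounding a maximum by a sum gives $\sum_U\E\rho_U^2=O(R\delta JL\Lambda)$.
Rounding moves the reference by at most $h_U\sqrt{n_0r}=R^2\rho_U$.
Hence
\[
\E\norm{Z-Z^\circ}_F^2=O(R^5\delta JL\Lambda)=O(\eps^5\Lambda),
\]
and Markov's inequality gives the stated accuracy.

Now consider one replay of $U$.
Given $G$, all readings of $U$ are independent and identically distributed.
By exchangeability, the new reading is farther than $\rho_U$ from the reference with probability at most $1/(R+1)$.
Otherwise their entrywise $\ell_1$ distance is at most $\sqrt{n_0r}\,\rho_U$.
The readings do not depend on the offset.
So the expected number of entries that round differently is at most $\sqrt{n_0r}\,\rho_U/h_U=n_0r/R^2$.
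This number exceeds $n_0r/R$ with probability at most $1/R$, and if it does not, decoding returns $Z_U$.
There are $O(L^2)$ replays, on a schedule fixed in advance.
All of them succeed with probability $1-O(L^2/R)=1-O(\eps)$.

In finite precision, round $h_U$ up to a positive multiple of the machine unit, and draw the offset uniformly from the multiples of that unit below $h_U$.
Two machine numbers at distance $\ell$ still round differently with probability at most $\ell/h_U$, and the added error is negligible.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=k-1$ and fix $\ell$ disjoint classes of $\lfloor n/\ell\rfloor$ items each.
Give each user an independent type $z_i$, which is $0$ with probability $1/2$ and otherwise uniform in $[\ell]$.
Let $F_{ij}=\mu$ if item $j$ lies in class $z_i\ne0$, and $F_{ij}=0$ otherwise.
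This matrix is $k$-clustered.
We take
\[
h=2\lceil6\ln m\rceil,\qquad\mu^2=\min\Big\{\frac{(n\ell)^2}{128\,tSm},\ \frac1{4h^2}\Big\}.
\]

Cut the stream into segments of $n\ell h/2$ samples, the last possibly shorter.
There are $T\le4m/(n\ell h)$ segments.
Let $Y_{sia}$ be the list of labels in segment $s$ that belong to user $i$ and item class $a$.
By a Chernoff bound and a union bound, with probability at least $1/2$ all these lists have length at most $h$.
Fix such a sequence of user--item pairs, and fix the learner's random bits.
Both are independent of $z$.

Let $\Pi$ record the memory at the end of each segment in each pass.
It has at most $tTS$ bits and determines the output.
The label sequences that produce a given value of $\Pi$ form a product set over the segments.
So the segments are independent given $z$ and $\Pi$.

\paragraph{One user and one class.}
Fix $i$, a class $a$, and the types $z_{-i}$ of the other users.
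Let $P_0$ and $P_a$ be the laws of $\Pi$ when $z_i=0$ and when $z_i=a$.
The likelihood ratio of segment $s$ is
\[
L_s=\prod_{y\in Y_{sia}}(1+\mu y)\in[1/2,2].
\]
By conditional independence, $P_a(\Pi)/P_0(\Pi)=\prod_sr_s$, where $r_s=\E_0[L_s\mid\Pi]$.
We have $\E_0r_s=1$, and $-\ln x\le1-x+(x-1)^2$ for $x\ge1/2$.
Therefore
\[
\KL(P_0\,\|\,P_a)\le\sum_s\E_0(r_s-1)^2 .
\]
Flipping one label changes $L_s$ by at most $4\mu$.
By the bounded differences inequality, $L_s$ is sub-Gaussian with variance proxy $4h\mu^2$.
By the Donsker--Varadhan inequality, conditioning shifts its mean by at most $\sqrt{8h\mu^2D}$, where $D$ is the divergence of the conditional law of $Y_{sia}$ from its original law.
Averaging over $\Pi$ gives
\[
\E_0(r_s-1)^2\le8h\mu^2\,I_0(Y_{sia};\Pi),
\]
where $I_0$ is mutual information when $z_i=0$ and $z_{-i}$ is fixed.

\paragraph{All users and classes.}
Since $z_i=0$ with probability $1/2$, the average of $I_0(Y_{sia};\Pi)$ over $z_{-i}$ is at most $2I(Y_{sia};\Pi\mid z)$.
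The lists $Y_{sia}$ are independent given $z$, so $\sum_{s,i,a}I(Y_{sia};\Pi\mid z)\le tTS$.
Hence the average of $\KL(P_0\,\|\,P_a)$ over $i$, $a$ and $z_{-i}$ is at most
\[
\frac{16h\mu^2\,tTS}{n\ell}\le\frac{64\mu^2\,tSm}{(n\ell)^2}\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance $\mathrm{TV}(P_0,P_a)$ is at most $1/2$.

Let $f_{ia}$ be the mean of $\hat F_{ij}$ over the items of class $a$.
The events $z_i=0$ and $z_i=a$ each have probability at least $1/(2\ell)$, and $f^2+(f-\mu)^2\ge\mu^2/2$ for all $f$.
So, given $z_{-i}$,
\[
\E(f_{ia}-\mu\mathbf 1[z_i=a])^2\ge\frac{\mu^2}{4\ell}\big(1-\mathrm{TV}(P_0,P_a)\big).
\]
Each of the $n\ell$ pairs $(i,a)$ has weight at least $1/(2n\ell)$ in the error.
Including the probability of a good sequence of pairs, $\E\err(\hat F)\ge\mu^2/(32\ell)$.

Every instance has mean square at most $\mu^2/\ell$.
Projecting $\hat F$ onto that ball does not increase its error, and makes the error at most $4\mu^2/\ell$.
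The bound above also applies to the projected output.
So $\err(\hat F)\ge\mu^2/(64\ell)$ with probability at least $1/256$, and the same holds for some fixed $z$.
\end{proof}

\section{Why Sparse CCE stalls}\label{app:stall}

K-means turns out to keep the clusters large, and each iteration moves each ID only slightly.
We show that a process with these two properties cannot accumulate progress.
The phenomenon is related to the inability of narrow regular branching programs to amplify a small bias \citep{brry}.

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Put $w=\theta^{-60}$, $\Gamma=n^{-1/4}$, $r=\theta^5/\sqrt n$ and $r_0=\theta^{-8}/\sqrt n$.
We maintain two properties of the current partition.
\begin{enumerate}
\item[(i)] Every nonempty cluster has at least $wn$ IDs.
\item[(ii)] Every union $U$ of clusters satisfies $\norm{\sum_{i\in U}Y_i}\le\Gamma|U|(n-|U|)/n$.
\end{enumerate}
Both hold for the first partition, which has a single cluster.
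Let $c_i$ be the mean of $Y$ over the cluster of $i$.
By (ii), $\norm{c_i}\le\Gamma$.
We show that, except with probability $2\theta^{-k}$, the next table has $\norm{T_i-c_i}\le r/2$ for all $i$, and its clustering again satisfies (i) and (ii).
A union bound over $\theta^{k/2}$ iterations then proves the theorem.

\paragraph{The fit moves little.}
Let $D$ be the matrix with rows $Y_i-c_i$.
Then $\norm D_F^2\ge n/\theta-n\Gamma^2$, so some column $\xi$ of $D$ has $\norm\xi^2\ge n/(2\theta^2)$.
A \emph{cell} is the set of IDs with a given cluster, bucket and sign.
By Hoeffding's inequality, the following hold except with probability $\poly(\theta)e^{-\Omega(\theta^2)}\le\theta^{-k}$.
\begin{itemize}
\item Each cell's size is within $\theta\sqrt n$ of its mean, and so within a factor $2$ of it.
\item The rows of $D$ in each cell sum to a vector of norm at most $\theta^2\sqrt n$.
\item In each bucket, $\sum_i\xi_i^2\ge n/(4\theta^3)$.
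\end{itemize}
Let $P$ project onto the columns of $H$.
The new table is
\[
T=PY+(I-P)Cu,\qquad u=(C^TC-C^TPC)^{-1}C^TD .
\]
The matrix $C^TC$ is diagonal with entries at least $n/(2k)$.
The entries of $H^TC$ are at most $2\theta\sqrt n$ in absolute value, so $\norm{C^TPC}_{\mathrm{op}}\le4\theta^{64}$.
The rows of $u^0=(C^TC)^{-1}C^TD$ have norm at most $4\theta^4/\sqrt n$.
It follows that $\norm{u-u^0}_F\le1/n$, and that $\norm{T_i-c_i}\le2\max_b\norm{u_b}\le r/2$.

\paragraph{The fit is not degenerate.}
Condition on an assignment to buckets for which the third event holds.
Let $v_b$ be the entry of $u^0_b$ in the column of $\xi$.
The $v_b$ are independent sums with random signs.
By the Berry--Esseen theorem, each falls in any given interval of length $4r_0$ with probability $O(\theta^{-6})$.

Call bucket $b$ \emph{bad} if $|v_b|$ is within $2r_0$ of zero or of some $|v_{b'}|$ with $b'<b$.
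Given the earlier buckets, this has probability at most $\theta^{-4}$.
So at least $k/2$ buckets are bad with probability at most $2^k\theta^{-2k}\le\theta^{-k}$.
Otherwise, $k+1$ of the vectors $\pm u_b$ are pairwise at least $r_0$ apart.
The largest old cluster then contains $k+1$ cells, each with at least $n/(4k^2)$ IDs, whose rows in $T$ are pairwise at least $r_0$ apart.

\paragraph{Property (i).}
Let $\rho_i$ be the distance from $T_i$ to the nearest new center.
The mean of $\rho_i^2$ is at most $r^2$, since the old means are a feasible choice of centers.
Each old cluster has diameter at most $r$ in $T$ and at least $wn$ members.
Hence $w(\rho_i-r)_+^2\le r^2$, which gives $\rho_i\le2r/\sqrt w$.

Suppose a nonempty new cluster has fewer than $wn$ IDs.
It contains no whole old cluster, so each member $i$ shares its old cluster with an ID that uses another center.
That center is within $\rho_i+2r$ of $T_i$.
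Deleting the center of the small cluster thus raises the mean cost by at most
\[
w\big(8r^2/\sqrt w+4r^2\big)\le12\theta^{-20}/n .
\]
One of the $k+1$ separated cells is at distance at least $r_0/2$ from all remaining centers.
Placing the freed center there lowers the mean cost by at least $r_0^2/(16k^2)\ge\theta^{-18}/(16n)$.
For large $n$, this contradicts the optimality of the clustering.

\paragraph{Property (ii).}
Let $c_i'$ be the mean of $Y$ over the new cluster of $i$.
A new cluster is a union of at most $2k^2$ cells, so by (i) the mean of $D$ over it has norm at most $2\theta^{64}/\sqrt n$.
The old means of its members are within $4r/\sqrt w+r$ of each other.
Hence, for every $i$,
\begin{equation}\label{eq:slow}
\norm{c_i'-c_i}\le\theta^{65}/\sqrt n<\Gamma w .
\end{equation}

Fix a unit vector $e$, and let $U$ maximize
\[
f(U)=\sum_{i\in U}\ip e{Y_i}-\Gamma|U|(n-|U|)/n
\]
over unions of new clusters.
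It suffices to show that $U$ is also a union of old clusters, for then $f(U)\le0$ by the old property (ii).
If it is not, some $i\in U$ and $j\notin U$ share an old cluster.
Let $V_i$ and $V_j$ be their new clusters.
The inequalities $f(U\setminus V_i)\le f(U)$ and $f(U\cup V_j)\le f(U)$ say that
\[
\ip e{c_i'}\ge\Gamma\,\frac{n-2|U|+|V_i|}{n},\qquad
\ip e{c_j'}\le\Gamma\,\frac{n-2|U|-|V_j|}{n}.
\]
By (i), $\norm{c_i'-c_j'}\ge2\Gamma w$.
Since $c_i=c_j$, this contradicts \eqref{eq:slow}.
\end{proof}

\end{document}
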